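# Active-set and tripartition prediction in quadratic programming using controlled perturbations: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of Yan's theorem that the optimal tripartition of a convex Quadratic Programming (QP) problem can be predicted from a problem with slightly relaxed bounds. The original proof relies on a global error bound for monotone linear complementarity problems. Ours uses only the fact that a polyhedral cone is finitely generated: we expand the current point in the generators of one fixed cone, and obtain an exact solution by replacing the terms of small weight. The argument also removes the requirement that the point lie near the central path. Additionally, we show that Yan's theorem on preserving the optimal active sets follows from a translation.

## 1. Introduction

An inequality-constrained optimisation problem becomes much easier once we know which constraints are *active* at a solution, that is, which hold there with equality. Interior Point Methods (IPMs) keep all inequalities strict, so this information has to be inferred from their iterates.

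Cartis and Yan [1] proposed, for linear programming, to relax the nonnegativity constraints by small *controlled perturbations* and to predict the original active set while solving the relaxed problem. Yan [2] carried the approach over to convex QP. Here a variable and its dual slack may both vanish at every solution, so the indices fall into three classes, called a *tripartition*. The final prediction result, [2, Theorem 11], says that a threshold test recovers an optimal tripartition once the perturbations and the perturbed duality gap are small enough.

The difficulty lies in bounding the distance from a point of the perturbed problem to the original solution set. In [2], the optimality conditions are first rewritten as a monotone Linear Complementarity Problem (LCP). The global error bound of Mangasarian and Ren [3] is then applied and transferred back to the QP, and its two residuals are estimated in a neighbourhood of the central path. The bound in [3] is itself a substantial result. It can be derived by joining the local bound of Robinson [4] and Luo and Tseng [5] to the global bound of Mangasarian and Shiau [6], both of which rest on estimates of Hoffman's type [7].

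Our aim is to replace this chain by one direct argument. There are two contributions.

- We prove the distance estimate from the finite generation of a single cone (Lemma 2). No LCP reformulation or earlier error bound, not even Hoffman's, is needed. All the prediction results [2, Theorems 7–11] follow, and they hold without any centrality condition.
- We prove the preservation result [2, Theorem 3] by translating the optimal solution. This replaces a least-squares construction and works for perturbations of any size.

The closest precedent we know for Lemma 2 is the classical termination argument for IPMs applied to LCPs; see Kojima, Mizuno and Yoshise [8]. There, a feasible point with a very small gap is decomposed into vertices and a recession direction, and a vertex of large weight must be complementary. We keep all generators of large weight together, which gives a *nearby* solution. We also treat the perturbation as a variable of the cone, which makes the constant independent of it. The monotonicity inequality (7) is standard; see, for example, [6, 9]. The last step, from a distance estimate to index sets, is that of [1, 2]; see also [10] for this use of error bounds.

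**Structure of this paper.** Section 2 fixes the notation, and Section 3 treats the preservation of active sets. In Section 4 we prove the distance estimate and apply it to the active set (Section 4.1) and the tripartition (Section 4.2).

## 2. The original and perturbed quadratic programming problems

Let $H\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The original problem is

$$
\min_x\ \tfrac12x^THx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0. \tag{QP}
$$

We write $z=(x,y,s)$ for a primal-dual point and $\|\cdot\|$ for the Euclidean norm. The point $z$ solves (QP) and its dual exactly when

$$
Ax=b,\qquad A^Ty+s-Hx=c, \tag{1}
$$

and $x,s\ge0$, $x^Ts=0$. Let $\Omega$ be the set of these solutions. We assume that $\Omega\neq\emptyset$, as is implicit in [2].

Given a vector $\lambda\ge0$, the perturbed primal-dual pair $(\mathrm{QP}_\lambda)$ of [2] has the optimality conditions (1) and

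$$
x+\lambda\ge0,\qquad s+\lambda\ge0,\qquad (x+\lambda)^T(s+\lambda)=0. \tag{2}
$$

Its primal-dual feasible set and its normalised duality gap are

$$
\mathcal F_\lambda=\{z\mid z\text{ satisfies (1)},\ x+\lambda\ge0,\ s+\lambda\ge0\},\qquad
\mu_\lambda=\frac{(x+\lambda)^T(s+\lambda)}{n}.
$$

Our proofs use one external result.

**Minkowski's theorem** ([11, Corollary 7.1a]). *A cone in $\mathbb R^d$ defined by finitely many homogeneous linear equations and weak inequalities is the set of nonnegative combinations of finitely many of its elements.*

## 3. Preserving active sets and tripartitions under perturbations

For $z^*\in\Omega$, we use the index sets of [2],

$$
\begin{aligned}
\mathcal A(x^*)&=\{i\mid x_i^*=0\}, & \Theta(x^*)&=\{i\mid x_i^*>0\},\\
\mathcal I(s^*)&=\{i\mid s_i^*=0\}, & \mathcal A^+(s^*)&=\{i\mid s_i^*>0\}.
\end{aligned}
$$

The sets $\mathcal A^+(s^*)$, $\Theta(x^*)$ and $\mathcal T(x^*,s^*)=\{i\mid x_i^*=s_i^*=0\}$ form the *optimal tripartition* at $z^*$. For a point satisfying (2), the sets $\mathcal A_\lambda$, $\Theta_\lambda$, $\mathcal I_\lambda$, $\mathcal A^+_\lambda$ and $\mathcal T_\lambda$ are defined by the same formulas, with $(x+\lambda,s+\lambda)$ in place of $(x^*,s^*)$.

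The following statement contains [2, Theorem 3 and Corollary 4].

**Theorem 1.** *Let $z^*\in\Omega$ and $C_1=1+\max(\|A\|,\|H-I\|)$. For every nonzero $\lambda\ge0$, there is a point $(x,y,s)$ satisfying (2) such that*

$$
\mathcal A_\lambda(x)=\mathcal A(x^*),\quad \Theta_\lambda(x)=\Theta(x^*),\quad
\mathcal I_\lambda(s)=\mathcal I(s^*),\quad \mathcal A^+_\lambda(s)=\mathcal A^+(s^*),
$$

*$\mathcal T_\lambda(x,s)=\mathcal T(x^*,s^*)$, and*

$$
\max\left(\|Ax-b\|,\ \|A^Ty+s-Hx-c\|\right)<C_1\|\lambda\|.
$$

*Proof.* Take $(x,y,s)=(x^*-\lambda,\,y^*,\,s^*-\lambda)$. Then $(x+\lambda,s+\lambda)=(x^*,s^*)$, which gives (2) and all the set equalities. The two residuals are $-A\lambda$ and $(H-I)\lambda$. ∎

## 4. Prediction for (QP) using perturbations

We begin with the distance estimate, on which all the predictions depend.

**Lemma 2.** *There is a constant $\tau>0$, depending only on $(H,A,b,c)$, such that for every $\lambda\ge0$ and every $z\in\mathcal F_\lambda$, some $z^*\in\Omega$ satisfies*

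$$
\|z-z^*\|\le\tau\rho,\qquad\text{where}\quad
\rho=\sqrt{n\mu_\lambda}+n\mu_\lambda+\|\lambda\|+\|\lambda\|^2. \tag{3}
$$

*Proof.* Fix a solution $\bar z=(\bar x,\bar y,\bar s)\in\Omega$ and put $\beta=1+\|\bar x+\bar s\|$. By Minkowski's theorem, the cone of all $(z,\lambda,\theta)$ with

$$
Ax=\theta b,\quad A^Ty+s-Hx=\theta c,\quad x+\lambda\ge0,\quad s+\lambda\ge0,\quad \lambda\ge0,\quad\theta\ge0 \tag{4}
$$

has finitely many generators $(z^j,\lambda^j,\theta_j)$. Set

$$
p^j=x^j+\lambda^j\ge0,\qquad q^j=s^j+\lambda^j\ge0,\qquad
h_j=\bar s^Tp^j+\bar x^Tq^j+\|\lambda^j\|\ge0.
$$

Choose $\varepsilon>0$ so that each of the finitely many numbers $h_j$ and $\sqrt{(p^j)^Tq^k}$ is either zero or at least $\varepsilon$. All these choices involve only the problem data.

Now let $\lambda\ge0$ and $z\in\mathcal F_\lambda$, and put $p=x+\lambda$, $q=s+\lambda$. Since $(z,\lambda,1)$ satisfies (4), we can write

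$$
(z,\lambda,1)=\sum_j\alpha_j\,(z^j,\lambda^j,\theta_j),\qquad\alpha_j\ge0. \tag{5}
$$

Let $J=\{j\mid\alpha_j>\beta\rho/\varepsilon\}$. We keep the terms indexed by $J$, and in the others we replace $z^j$ by $\theta_j\bar z$:

$$
z^*=\sum_{j\in J}\alpha_jz^j+\sum_{j\notin J}\alpha_j\theta_j\,\bar z. \tag{6}
$$

This point satisfies (1), because $\sum_j\alpha_j\theta_j=1$. Moreover,

$$
\|z-z^*\|=\Big\|\sum_{j\notin J}\alpha_j(z^j-\theta_j\bar z)\Big\|\le\tau\rho
$$

for any fixed positive $\tau\ge(\beta/\varepsilon)\sum_j\|z^j-\theta_j\bar z\|$.

It remains to check that $x^*$ and $s^*$ are nonnegative and orthogonal. By (1), we have $(x-\bar x)^T(s-\bar s)=(x-\bar x)^TH(x-\bar x)\ge0$. Since $\bar x^T\bar s=0$, this gives

$$
\bar s^Tx+\bar x^Ts\ \le\ x^Ts\ =\ p^Tq-\lambda^T(p+q)+\|\lambda\|^2\ \le\ n\mu_\lambda+\|\lambda\|^2. \tag{7}
$$

By (5), the nonnegative vectors $\alpha_jp^j$, $\alpha_jq^j$ and $\alpha_j\lambda^j$ are componentwise at most $p$, $q$ and $\lambda$, respectively. Hence, for all $j$ and $k$,

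$$
\begin{aligned}
\alpha_j\alpha_k\,(p^j)^Tq^k&\le p^Tq=n\mu_\lambda\le(\beta\rho)^2,\\
\alpha_jh_j&\le\bar s^Tp+\bar x^Tq+\|\lambda\|\le n\mu_\lambda+\|\lambda\|^2+\beta\|\lambda\|\le\beta\rho.
\end{aligned}
$$

For $j,k\in J$, including $j=k$, it follows that $(p^j)^Tq^k<\varepsilon^2$ and $h_j<\varepsilon$. Both numbers are therefore zero, by the choice of $\varepsilon$. In particular $\lambda^j=0$ for $j\in J$, and so

$$
x^j\ge0,\qquad s^j\ge0,\qquad (x^j)^Ts^k=(x^j)^T\bar s=\bar x^Ts^k=\bar x^T\bar s=0\qquad(j,k\in J).
$$

All coefficients in (6) are nonnegative. Thus $x^*,s^*\ge0$ and $(x^*)^Ts^*=0$, that is, $z^*\in\Omega$. ∎

### 4.1. Predicting the optimal active set

Given a threshold $C>0$, the predicted active and strongly active sets are

$$
\bar{\mathcal A}(x)=\{i\mid x_i<C\},\qquad \bar{\mathcal A}^+(s)=\{i\mid s_i\ge C\}.
$$

As in [2], let $\psi_p$ be the infimum of the positive components $x_i^*$ over all primal solutions. Let $\psi_d$ be the infimum of the positive components $s_i^*$ over all dual solutions. An empty infimum is $+\infty$.

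**Theorem 3.** *Let $C>0$, and let $\tau$ be the constant of Lemma 2. Suppose that $\lambda\ge0$ and $z\in\mathcal F_\lambda$ satisfy*

$$
\|\lambda\|<\min\left(1,\frac{C}{4\tau}\right),\qquad
\mu_\lambda<\min\left(1,\left(\frac{C}{2\tau(\sqrt n+n)}\right)^2\right). \tag{8}
$$

*Then there is $z^*\in\Omega$ with*

$$
\bar{\mathcal A}^+(s)\subseteq\mathcal A^+(s^*)\subseteq\mathcal A(x^*)\subseteq\bar{\mathcal A}(x). \tag{9}
$$

*The first inclusion is an equality if $C\le\psi_d/2$, and the last is an equality if $C\le\psi_p/2$.*

*Proof.* Take $z^*$ from Lemma 2. By (8),

$$
\|z-z^*\|\le\tau(\sqrt n+n)\sqrt{\mu_\lambda}+2\tau\|\lambda\|<C,
$$

and hence

$$
|x_i-x_i^*|<C\quad\text{and}\quad|s_i-s_i^*|<C\qquad\text{for all } i. \tag{10}
$$

So $s_i\ge C$ implies $s_i^*>0$, which implies $x_i^*=0$, which implies $x_i<C$. This is (9).

If $C\le\psi_d/2$ and $s_i^*>0$, then $s_i^*\ge2C$, and (10) gives $s_i>C$. In the same way, if $C\le\psi_p/2$ and $x_i^*>0$, then $x_i>C$. These give the two equalities. ∎

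### 4.2. Predicting the optimal tripartition

The predicted tripartition consists of $\bar{\mathcal A}^+(s)$ and the sets

$$
\bar\Theta(x)=\{i\mid x_i\ge C\},\qquad
\bar{\mathcal T}(x,s)=\{i\mid x_i<C,\ s_i<C\}.
$$

We can now prove the main theorem.

**Theorem 4.** *Let $C>0$, and suppose that $\lambda\ge0$ and $z\in\mathcal F_\lambda$ satisfy (8). Then there is $z^*\in\Omega$ with*

$$
\bar{\mathcal A}^+(s)\subseteq\mathcal A^+(s^*),\qquad
\bar\Theta(x)\subseteq\Theta(x^*),\qquad
\mathcal T(x^*,s^*)\subseteq\bar{\mathcal T}(x,s).
$$

*If $\psi=\min(\psi_p,\psi_d)>0$ and $C\le\psi/2$, then*

$$
\bar{\mathcal A}^+(s)=\mathcal A^+(s^*),\qquad
\bar\Theta(x)=\Theta(x^*),\qquad
\bar{\mathcal T}(x,s)=\mathcal T(x^*,s^*).
$$

*Proof.* Take $z^*$ from Theorem 3. The sets $\Theta$ and $\bar\Theta$ are the complements of $\mathcal A$ and $\bar{\mathcal A}$, while $\mathcal T=\mathcal A\setminus\mathcal A^+$ and $\bar{\mathcal T}=\bar{\mathcal A}\setminus\bar{\mathcal A}^+$. Both claims therefore follow from (9) and its equality cases. ∎

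**Remarks on Lemma 2 and Theorems 3–4.**

- *The statements in [2].* These concern strictly feasible points in the neighbourhood $\gamma\mu_\lambda\le(x_i+\lambda_i)(s_i+\lambda_i)\le\mu_\lambda/\gamma$, where $\gamma\in(0,1)$. They use $C_2=\sqrt{n/\gamma}+n$ and unspecified constants $\tau_p,\tau_d$, whose defining property is that every such point has a solution $z^*$ with $\|x-x^*\|<\tau_pR$ and $\|s-s^*\|<\tau_dR$. Here
  $$
  R=C_2\sqrt{\mu_\lambda}\max(\sqrt{\mu_\lambda},1)+4\|\lambda\|\max(\|\lambda\|,1).
  $$
  Since $\rho<R$ at these points, Lemma 2 supplies the constants $\tau_p=\tau_d=\tau$. The hypotheses in [2] are
  $$
  0<\|\lambda\|<\min\left(1,\frac{C}{8\max(\tau_p,\tau_d)}\right),\qquad
  \mu_\lambda<\min\left(1,\left(\frac{C}{2\max(\tau_p,\tau_d)C_2}\right)^2\right),
  $$
  and they then imply (8). Thus Theorem 3 contains [2, Theorems 7–9], and Theorem 4 contains [2, Theorems 10–11], the last with $C=\psi/2$. For any other valid pair $\tau_p,\tau_d$, these hypotheses give (10) directly, so the conclusions hold for that pair too.

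- *Centrality.* The neighbourhood is described in [2] as essential to the proof given there. Our results hold on all of $\mathcal F_\lambda$, with thresholds that do not involve $\gamma$.

- *The error bound used in [2].* Although we do not need it, the same proof yields this bound. Replace $\lambda\ge0$ in (4) by any fixed sign pattern, which preserves $\alpha_j\|\lambda^j\|\le\|\lambda\|$, and use only the first inequality in (7). Taking the largest constant over the $2^n$ patterns gives $\|z-z^*\|\le\tau'\big(\sqrt{n\mu_\lambda}+(x^Ts)_++\|\lambda\|\big)$ for $\lambda$ of arbitrary sign. For any $z$ satisfying (1), the componentwise choice $\lambda=-\min\{x,s\}$ has $z\in\mathcal F_\lambda$ and $\mu_\lambda=0$. Hence $\|z-z^*\|\le\tau'\big(\|\min\{x,s\}\|+(x^Ts)_+\big)$, which implies [2, Lemma 5].

## 5. Conclusions

The prediction theorems of [2] follow from the finite generation of one cone and one use of the convexity of the objective. The generators of large weight are unperturbed and mutually complementary, and the remaining ones can be replaced at small cost. As in [2], the constants $\tau$ and $\psi$ are theoretical, and we make no claim that our $\tau$ is numerically smaller than the constants obtained from [3].
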